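# AUTOMATIC OPENNESS OF CONVEX RELATIONS BEYOND METRIZABLE AND WEBBED SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Borwein proved that a convex relation invariant under a closed generating cone in a complete metrizable space is open throughout the core of its range. We prove a theorem which contains his. For relations defined on locally convex spaces, it applies to every sequentially complete bornological space $Y$ such that $Y\times Y'$ is a countable union of rectangles on each of which the pairing is bounded. Such a space need be neither webbed nor Souslin. In these spaces a sequentially closed cone has the openness property exactly when its span has countable codimension. The property fails for a closed generating cone in $\mathbf R^{\mathfrak c}$. It is consistent with $\mathfrak c>\aleph_1$ that it holds for all closed generating cones in complete bornological spaces of weight less than $\mathfrak c$.

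## 1. Preliminaries

Topological vector spaces are real and Hausdorff, cones are convex and contain $0$, and "countable" includes finite. A *polytope* is the convex hull of a finite set. A set $A$ *absorbs* $Q$ if $tQ\subset A$ for all small $t>0$. It is *absorbing* if it absorbs every point, and $a\in\operatorname{core}(A)$ means that $A-a$ is absorbing.

For relations we follow [3]. A relation $H\colon X\to Y$ assigns a set $H(x)\subset Y$ to each $x$, and is *convex* if its graph is convex. We write $H(U):=\bigcup_{x\in U}H(x)$, $R(H):=H(X)$ and $D(H):=R(H^{-1})$. The relation is *open at* $y_0$ if $H(x_0+U)$ is a neighborhood of $y_0$ whenever $y_0\in H(x_0)$ and $U$ is a zero neighborhood. It is *LSC at* $x_0$ if $H^{-1}$ is open at $x_0$.

Given a cone $S$, we write $y\le_S z$ for $z-y\in S$, and call $S$ *generating* if $S-S$ is the whole space. We call $H$ *$S$-invariant* if $H(x)-S\subset H(x)$ for all $x$, and *$S$-isotone* if $H^{-1}$ is $S$-invariant.

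Borwein's main result [3, Theorem 2.2] says that an $S$-invariant convex relation is open throughout $\operatorname{core}(R(H))$ when $Y$ is complete metrizable and $S$ is closed and generating. His variant for bornological spaces [3, Theorem 3.1] assumes that $S$ is a *strict b-cone*: every bounded set lies in $S\cap B-S\cap B$ for some bounded $B$. Our aim is to dispense with metrizability without assuming any such decomposition.

Call $Y$ an *F-limit* if its topology is the finest vector topology making continuous some family of linear maps $T_i\colon Z_i\to Y$ from complete metrizable spaces. Every complete metrizable space is an F-limit. A locally convex space is *ultrabornological* if its topology is the finest locally convex one making continuous some family of linear maps from Banach spaces. Every sequentially complete bornological space is ultrabornological [8]. (Bornological spaces are understood to be locally convex.) We say that $(X,Y)$ is an *inductive pair* if either

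- $Y$ is an F-limit and $X$ is any topological vector space, or
- $Y$ is ultrabornological and $X$ is locally convex.

For a locally convex space $Y$ with dual $Y'$, our substitute for metrizability is the following condition.

> (R) $Y\times Y'$ is a countable union of rectangles $A_n\times B_n$, on each of which $(y,y')\mapsto y'(y)$ is bounded.

Equivalently, there is a countable family of subsets of $Y$ such that, for all $y\in Y$ and $y'\in Y'$, the functional $y'$ is bounded on some member containing $y$.

## 2. The main result

DEFINITION 2.1. Let $S$ be a cone in a topological vector space, and let $\mathcal N$ be a countable family of subsets of $S$. A *strand* at $s\in S$ is a sequence $(N_k,\lambda_k)_{k\ge1}$, with $s\in N_k\in\mathcal N$ and $\lambda_k>0$, such that

$$\sum_k\mu_ks_k\ \text{ converges to a point of } S \text{ whenever } s_k\in N_k \text{ and } 0\le\mu_k\le\lambda_k. \tag{2.1}$$

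If there is a strand at every point of $S$, we call $\mathcal N$ a *$\Sigma$-web* and say that $S$ is *$\Sigma$-webbed*. The cone may be the whole space.

For comparison, a *web* in the sense of De Wilde [5] is a family $(C_\sigma)$ indexed by finite sequences of positive integers, with $C_\emptyset=Y$ and $C_\sigma=\bigcup_nC_{\sigma n}$, such that (2.1) holds with suitable weights along *every* infinite branch. We ask only for one good sequence at each point.

THEOREM 2.2. *Let $X$ and $Y$ be topological vector spaces and let $H\colon X\to Y$ be convex.*

(a) *Let $(X,Y)$ be an inductive pair. If $H$ is $S$-invariant for a $\Sigma$-webbed cone $S\subset Y$ such that $S-S$ has countable codimension, then $H$ is open throughout $\operatorname{core}(R(H))$.*

(b) *Let $(Y,X)$ be an inductive pair. If $H$ is $S$-isotone for a $\Sigma$-webbed cone $S\subset X$ such that $S-S$ has countable codimension, then $H$ is LSC throughout $\operatorname{core}(D(H))$.*

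The usual argument with webs descends through nonmeager sets and has no control over the branch it produces. We instead choose one point at which all the relevant sets are locally dense, and use the strands attached to that point.

LEMMA 2.3. *Let $S\subset Y$ be a $\Sigma$-webbed cone with $S-S$ of countable codimension. Let $Z$ be complete metrizable, let $T\colon Z\to Y$ be continuous and linear, and let $z_n\to0$ in $Z$. Then there is a polytope $Q$ such that $Tz_n\in Q-S$ for infinitely many $n$. If $S$ is generating, $Q$ may be taken to be a single point.*

PROOF. Let $\mathcal N$ be a $\Sigma$-web for $S$, and let $E$ be an algebraic complement of $S-S$. Write $E=\bigcup_mQ_m$ with each $Q_m$ a symmetric polytope. For every $z\in Z$ choose, in any way, a decomposition

$$Tz=a(z)-b(z)+e(z),\qquad a(z),b(z)\in S,\quad e(z)\in E.$$

Consider the countably many sets

$$A(N,N',m):=\{z\mid a(z)\in N,\ b(z)\in N',\ e(z)\in Q_m\},\qquad N,N'\in\mathcal N.$$

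For each such set $A$, the set $\overline A\setminus\operatorname{int}\overline A$ is nowhere dense. By Baire's theorem some $z^*$ avoids all of these. Thus, for each such $A$,

$$z^*\in A\quad\Longrightarrow\quad z^*\in\operatorname{int}\overline A. \tag{2.2}$$

Put $a^*:=a(z^*)$, $b^*:=b(z^*)$ and $e^*:=e(z^*)$, and fix $m$ with $e^*\in Q_m$. Take strands $(N_k,\lambda_k)$ at $a^*$ and $(N_k',\lambda_k)$ at $b^*$. Since weights may be decreased, we can use the same weights for both and assume $\lambda_k\le2^{-k-1}$. Let

$$A_k:=A(N_k,N_k',m),\qquad D_k:=\lambda_k(A_k-z^*),\qquad V_k:=\overline{D_k}\cap W_k,$$

where $(W_k)$ is a decreasing base at zero in $Z$. By (2.2) each $V_k$ is a zero neighborhood. Hence

$$V_k\subset D_k+V_l\quad\text{for all } k,l. \tag{2.3}$$

Partition $\mathbf N=\{1,2,\dots\}$ into infinite sets $I_1,I_2,\dots$, and choose $n_1<n_2<\cdots$ with $z_{n_j}\in V_{\min I_j}$. Fix $j$ and list $I_j$ as $k_1<k_2<\cdots$. Using (2.3), choose successively $w_{k_i}\in A_{k_i}$ so that

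$$z_{n_j}-\sum_{l\le i}\lambda_{k_l}(w_{k_l}-z^*)\in V_{k_{i+1}}.$$

Doing this for all $j$ gives a single sequence $w_k\in A_k$, $k\in\mathbf N$, with

$$z_{n_j}=\sum_{k\in I_j}\lambda_k(w_k-z^*)\quad\text{for every } j. \tag{2.4}$$

For $I\subset\mathbf N$ put

$$p(I):=\sum_{k\in I}\lambda_k(a(w_k)+b^*),\quad q(I):=\sum_{k\in I}\lambda_k(b(w_k)+a^*),\quad r(I):=\sum_{k\in I}\lambda_k(e(w_k)-e^*).$$

The first two sums exist and lie in $S$, by (2.1). The third exists and lies in $Q_m$, since $e(w_k)-e^*\in2Q_m$ and $\sum2\lambda_k\le1$. Applying $T$ to (2.4) yields

$$Tz_{n_j}=p(I_j)-q(I_j)+r(I_j)=p(\mathbf N)+r(I_j)-[\,p(\mathbf N\setminus I_j)+q(I_j)\,].$$

So $Q:=p(\mathbf N)+Q_m$ has the required property. If $S$ is generating, then $Q_m=\{0\}$. □

PROOF OF THEOREM 2.2. Part (b) is part (a) for $H^{-1}$. In (a), translate the graph so that $0\in H(0)$ and $R(H)$ is absorbing. Then $tH(x)\subset H(tx)$ for $0\le t\le1$. Let $U$ be a zero neighborhood in $X$. We must show that $H(U)$ is one in $Y$.

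First, $H(U)$ absorbs every polytope $Q=\operatorname{conv}\{q_1,\dots,q_r\}$. Indeed, there are $\varepsilon>0$ and points $x_i$ with $\varepsilon q_i\in H(x_i)$. Put $P:=\operatorname{conv}\{x_1,\dots,x_r\}$. By convexity $t\varepsilon Q\subset H(tP)\subset H(U)$ for small $t>0$.

Next, let $T\colon Z\to Y$ be continuous and linear, with $Z$ complete metrizable. We claim that

$$T^{-1}(H(U))\ \text{ is a zero neighborhood in } Z. \tag{2.5}$$

Otherwise there are $z_n\to0$ with $n^{-1}Tz_n\notin H(U)$ for all $n$. Take $Q$ from Lemma 2.3. For infinitely many $n$,

$$n^{-1}Tz_n\in n^{-1}Q-S\subset H(U)-S\subset H(U),$$

which is a contradiction.

Suppose that $X$ is locally convex and $Y$ is ultrabornological. We may take $U$ convex. Then $H(U)\cap-H(U)$ is absolutely convex and absorbing, and (2.5) shows that it is a zero neighborhood.

Suppose instead that $Y$ is an F-limit, with defining maps $T_i$. Choose balanced zero neighborhoods $U_n$ with $U_0\subset U$ and $U_{n+1}+U_{n+1}\subset U_n$. Set

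$$O_n:=2^{-n}[H(U_n)\cap-H(U_n)].$$

These sets are balanced and absorbing. Convexity gives $H(U_{n+1})+H(U_{n+1})\subset2H(U_n)$, so $O_{n+1}+O_{n+1}\subset O_n$. Adjoining the $O_n$ to the zero neighborhoods of $Y$ therefore generates a vector topology. By (2.5), applied to each $U_n$, every $T_i$ remains continuous. So this is the original topology, and $O_0\subset H(U)$ is a zero neighborhood. □

REMARK 2.4. In (a) we may give $X$ its finest locally convex topology. Thus $y_0\in\operatorname{int}H(x_0+U)$ for every convex absorbing $U$, whenever $y_0\in H(x_0)\cap\operatorname{core}(R(H))$. If $Y$ is complete metrizable and $S$ is generating, take $T$ to be the identity and $Q$ a point. The proof then works for every absorbing $U$, as in [3, Remark 2.3].

We now identify the cones and spaces to which the theorem applies.

PROPOSITION 2.5. (a) *Complete metrizable spaces and webbed spaces are $\Sigma$-webbed.*

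(b) *Finite products and continuous linear images of $\Sigma$-webbed cones are $\Sigma$-webbed. So is any subcone of a $\Sigma$-webbed cone which contains the sum of every convergent series of its elements, and in particular any sequentially closed subcone.*

(c) *A sequentially complete locally convex space is $\Sigma$-webbed if and only if it satisfies* (R).

PROOF. (a) In the metrizable case let $(W_k)$ be a base of balanced zero neighborhoods with $W_{k+1}+W_{k+1}\subset W_k$, and let $\mathcal N:=\{mW_k\mid m,k\in\mathbf N\}$. Given $y$, choose $m_k$ with $y\in m_kW_k$. Then $(m_kW_k,1/m_k)$ is a strand, because a series whose $k$th term lies in $W_k$ is Cauchy. In a webbed space every point lies on a branch of the web.

(b) For products, take products of the sets and minima of the weights. In the other two cases take images of the sets, or their intersections with the subcone.

(c) Let $(N_k,\lambda_k)$ be a strand at $y$ and let $y'\in Y'$. If $y'$ were unbounded on every $N_k$, we could choose $s_k\in N_k$ with $|y'(\lambda_ks_k)|\ge1$, contrary to (2.1). Hence (R) holds.

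Conversely, let $A_n\times B_n$ be as in (R), and let $\mathcal N$ consist of the finite intersections of the $A_n$. Given $y$, list the sets $A_n$ which contain $y$, with repetitions if necessary. Let $N_k$ be the intersection of the first $k$ of them, and let $s_k\in N_k$. Each $y'$ is bounded on one of the listed sets, and that set contains all but finitely many $s_k$. So $(s_k)$ is weakly bounded, hence bounded. By sequential completeness $(N_k,2^{-k})$ is a strand. □

Thus Theorem 2.2 contains [3, Theorem 2.2]. In $\Sigma$-webbed spaces its codimension hypothesis is also necessary.

THEOREM 2.6. *Let $Y$ be a $\Sigma$-webbed space which is an F-limit or is ultrabornological. In particular, $Y$ may be complete metrizable, or sequentially complete and bornological with property* (R). *For a sequentially closed cone $S\subset Y$ the following are equivalent:*

1. *$S-S$ has countable codimension.*
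2. *Whenever $(X,Y)$ is an inductive pair, every $S$-invariant convex relation $H\colon X\to Y$ is open throughout $\operatorname{core}(R(H))$.*
3. *Every linear functional which is nonnegative on $S$ is continuous.*

PROOF. Theorem 2.2 and Proposition 2.5 show that (1) implies (2).

Assume (2), and let $f$ be linear and nonnegative on $S$. The relation $H(t):=\{y\mid f(y)\le t\}$ from $\mathbf R$ onto $Y$ is convex and $S$-invariant. Since it is open, $f$ is bounded above near zero. This gives (3).

Suppose that (1) fails. Let $B$ be an uncountable set which is linearly independent modulo $S-S$, and let $\mathcal N$ be a $\Sigma$-web for $Y$. Those sets $B\cap N$, $N\in\mathcal N$, which are finite have a countable union. Choose $y\in B$ outside this union, and a strand $(N_k,\lambda_k)$ at $y$. Every $B\cap N_k$ is infinite, so there are distinct $y_k\in B\cap N_k$. By (2.1), $\lambda_ky_k\to0$. There is a linear functional which vanishes on $S-S$ and equals $1$ at each $\lambda_ky_k$. Hence (3) fails. □

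In a metrizable space every sequence can be scaled to tend to zero. So for complete metrizable $Y$ the last argument shows that "countable" in (1) may be replaced by "finite".

COROLLARY 2.7. *Let $(Y,X)$ be an inductive pair, let $S\subset X$ be a $\Sigma$-webbed cone with $S-S$ of countable codimension, and let $K\subset Y$ be a normal cone. Let $f\colon X\to Y\cup\{\infty\}$ be $K$-convex, where $\infty$ is a greatest element. Suppose that $f(x_1)\le_Kf(x_2)$ whenever $x_1\le_Sx_2$. Then $f$ is continuous throughout $\operatorname{core}(\operatorname{dom}f)$.*

PROOF. Translate so that the point in question is $0$ and $f(0)=0$. Theorem 2.2(b) applies to $x\mapsto f(x)+K$, taken to be empty off $\operatorname{dom}f$. So, given a zero neighborhood $V$, we have $f(\pm x)\in V-K$ for $x$ near $0$. Since $-f(-x)\le_Kf(x)$, it follows that $f(x)\in(V-K)\cap(K-V)$. By normality these sets form a base at zero. □

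COROLLARY 2.8. *Let $Y$ be an F-limit or ultrabornological, and let $S\subset Y$ be a $\Sigma$-webbed cone with $S-S$ of countable codimension. Let $C$ be a convex set, $p\colon C\to\mathbf R$ convex and $f\colon C\to Y$ $S$-convex. Suppose that $0\in\operatorname{core}[f(C)+S]$ and that*

$$\mu:=\inf\{p(x)\mid x\in C,\ f(x)\le_S0\}>-\infty.$$

*Then $\mu=\inf_C(p+\lambda\circ f)$ for some $\lambda\in Y'$ which is nonnegative on $S$.*

PROOF. The relation $t\mapsto\bigcup\{f(x)+S\mid x\in C,\ p(x)\le t\}$ on $\mathbf R$ is convex and $(-S)$-invariant, hence open at $0$. So the convex function $h(y):=\inf\{p(x)\mid x\in C,\ f(x)\le_Sy\}$ is bounded above near $0$. As $h(0)=\mu$ is finite, $h$ has a continuous subgradient $-\lambda$ at $0$. Thus $\mu\le p(x)+\lambda(f(x)+s)$ for all $x\in C$ and $s\in S$. This shows that $\lambda\ge0$ on $S$ and that $\mu\le\inf_C(p+\lambda\circ f)$. Feasible points give the reverse inequality. □

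Because $\Sigma$-webbed cones need not be closed, we also obtain an open mapping theorem in which no order appears.

COROLLARY 2.9. *Let $X$ be a $\Sigma$-webbed locally convex space and let $Y$ be ultrabornological. Every convex relation $H\colon X\to Y$ with sequentially closed graph is open throughout $\operatorname{core}(R(H))$.*

PROOF. Translate as before, and let $U$ be a closed convex zero neighborhood. Then $H(U)$ is convex and absorbing. It suffices to treat the relations $T^{-1}\circ H$, where $T$ is a continuous linear map from a Banach space into $Y$. So we may assume that $Y$ is a Banach space.

Let $K:=\{t(x,y,1)\mid t\ge0,\ x\in U,\ y\in H(x)\}$. Consider a convergent series in $K$. Either all its terms vanish, or its partial sums, divided by their last coordinates, converge. Since $U$ is closed and the graph is sequentially closed, the sum lies in $K$. By Proposition 2.5, $K$ is $\Sigma$-webbed, and so is its image

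$$S:=\{t(y,1)\mid t\ge0,\ y\in H(U)\}\subset Y\times\mathbf R.$$

For each $y$ we have $(y,t)\in S$ for all large $t$. So $S$ is generating, and the $(-S)$-invariant convex relation $F(r):=S-(0,r)$ maps $\mathbf R$ onto $Y\times\mathbf R$. By Theorem 2.2, $F([-1,1])=S-(0,1)$ is a zero neighborhood. Its intersection with $Y\times\{0\}$ is $H(U)\times\{0\}$. □

EXAMPLE 2.10. (a) A *network* is a family of sets such that every open set is a union of members. A locally convex space with a countable network, even just for its weak topology, satisfies (R). Indeed, some member contains $y$ and lies in $\{v\mid |y'(v-y)|<1\}$. So Theorem 2.6 holds in *every sequentially complete bornological space with a countable network*. Also, (R) is symmetric in $Y$ and $Y'$, so it passes from a reflexive space to its strong dual.

(b) Let $M$ be any separable metrizable space, and let $C_k(M)$ be the continuous real functions on $M$ with the compact-open topology. This space is complete. It is bornological by the Nachbin–Shirota theorem [8], because $M$ is realcompact.

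To check (R), use the sets $\{g\mid |g|\le m\text{ on }O\}$, where $m\in\mathbf N$ and $O$ is a finite union of members of a fixed countable base. A continuous functional is dominated by a multiple of the supremum over some compact set. Any given continuous function is bounded on some such $O$ covering that compact set. So Theorem 2.6 holds in $C_k(M)$.

(c) The space $Y=C_k(\mathbf N^{\mathbf N})$ is neither webbed nor Souslin. To see this, let $(C_\sigma)$ be any family with $C_\emptyset=Y$ and $C_\sigma=\bigcup_nC_{\sigma n}$. Let $[\sigma]\subset\mathbf N^{\mathbf N}$ be the clopen set of extensions of $\sigma$. Call $\sigma$ *full* if every continuous function on $[\sigma]$ is the restriction of a member of $C_\sigma$.

The empty sequence is full. If no $\sigma n$ is full, then gluing witnesses on the sets $[\sigma n]$ shows that $\sigma$ is not full. Hence there is $t\in\mathbf N^{\mathbf N}$ all of whose initial segments $t|k$ are full. Evaluation at $t$ is then unbounded on every $C_{t|k}$. As in Proposition 2.5(c), this is impossible for a web. It is also impossible if $C_\sigma=\varphi([\sigma])$ for a continuous surjection $\varphi\colon\mathbf N^{\mathbf N}\to Y$.

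(d) Bornologicity cannot simply be dropped. The space $\ell_2$ with its weak topology is sequentially complete and satisfies (R), and $\ell_2^+$ is closed and generating. The relation $H(x):=x-\ell_2^+$ is not open from the norm topology to the weak topology, since the image of the unit ball contains no line. □

## 3. A variant for spaces of small weight

Let $\mathfrak c:=2^{\aleph_0}$. The space $\mathbf R^{\mathfrak c}$ is complete, separable and Baire, and it is bornological by the Mackey–Ulam theorem [8]. The next example therefore shows that (R) cannot be omitted from Theorem 2.6, and that separability cannot replace the countable network in Example 2.10(a).

EXAMPLE 3.1. *There is a closed generating cone in $\mathbf R^{\mathfrak c}$ on which some discontinuous linear functional is nonnegative.*

Let $Z:=\mathbf R^{\mathbf N}$, and let $B$ be a Hamel basis of $Z$ containing the unit vectors $e_n$. Write $z=\sum_{b\in B}c_b(z)b$. Let $\mathcal G$ be the set of Borel functions $g\colon Z\to[0,\infty)$, which has cardinality $\mathfrak c$. Define seminorms on $Z$ by

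$$p_g(z):=\sum_{b\in B}|c_b(z)|\,g(b).$$

In $Y:=Z\times\mathbf R^{\mathcal G}\cong\mathbf R^{\mathfrak c}$ consider the cone

$$S:=\{(z,w)\mid p_g(z)\le w(g)\text{ for all }g\in\mathcal G\}.$$

It projects onto $Z$ and contains $\{0\}\times\mathbf R_+^{\mathcal G}$, so it is generating. The functional $f(z,w):=w(1_Z)-\sum_bc_b(z)$ is nonnegative on $S$. It is discontinuous, since $(e_n,0)\to0$ while $f(e_n,0)=-1$.

To see that $S$ is closed, let $(z_\alpha,w_\alpha)$ be a universal net in $S$ converging to $(z,w)$. Then $\nu(g):=\lim_\alpha p_g(z_\alpha)$ exists and lies in $[0,w(g)]$. The map $\nu$ is additive, positively homogeneous and monotone on $\mathcal G$. Call a Borel set $A$ *null* if $\nu(g1_A)=0$ for all $g\in\mathcal G$. Borel subsets of null sets are null. Let $A_1,A_2,\dots$ be disjoint Borel sets.

(i) *Some $A_n$ is null.* Otherwise choose $g_n\in\mathcal G$ vanishing off $A_n$ with $\nu(g_n)=1$. Then $\sum g_n\in\mathcal G$ and $\nu(\sum g_n)\ge m$ for every $m$, which is impossible.

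(ii) *If all $A_n$ are null, so is their union.* Let $g$ vanish off the union, and put $h:=\sum_nng1_{A_n}$. Then $g\le\sum_{n<m}g1_{A_n}+h/m$. Hence $\nu(g)\le\nu(h)/m$ for every $m$.

By (ii) and the Lindelöf property, the union of all null open sets is null. Its complement $F$ is finite by (i), because an infinite subset of a metric space meets each member of some infinite family of disjoint open sets.

Write $z_\alpha=z_\alpha'+z_\alpha''$ with $z_\alpha'\in L:=\operatorname{span}(B\cap F)$ and $z_\alpha''\in\operatorname{span}(B\setminus F)$. Taking $h_n(t):=|t(n)|1_{Z\setminus F}(t)$ gives

$$|z_\alpha''(n)|\le p_{h_n}(z_\alpha)\to0\quad\text{for each } n.$$

So $z_\alpha'\to z$. Since $L$ is finite dimensional, $z\in L$ and each $p_g$ is continuous on $L$. Hence $p_g(z)=\lim p_g(z_\alpha')\le\nu(g)\le w(g)$, and $(z,w)\in S$. □

Under the continuum hypothesis this example has weight $\aleph_1$. On the other hand, the usual axioms of set theory do not yield a complete bornological example of weight less than $\mathfrak c$. We use the forcing theorem and the standard facts about Cohen forcing in [10, Chapter VII].

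THEOREM 3.2. *Let $\theta$ be an infinite cardinal with $\theta^{\aleph_0}=\theta$ in a model $V$ of ZFC. Let $G$ be generic over $V$ for the finite partial functions from $\theta$ to $\{0,1\}$, so that $\mathfrak c=\theta$ in $V[G]$. Then the following holds in $V[G]$.*

*Let $Y$ be a complete bornological space of weight less than $\mathfrak c$, let $S\subset Y$ be a closed generating cone, and let $X$ be locally convex. Then every $S$-invariant convex relation $H\colon X\to Y$ is open throughout $\operatorname{core}(R(H))$.*

PROOF. Work in $V[G]$. We show that for every bounded sequence $(y_n)$ in $Y$ there is $u\in Y$ with

$$4^{-n}y_n\le_Su\quad\text{for all large } n. \tag{3.1}$$

Choose an infinite cardinal $\kappa<\theta$ which bounds the weight of $Y$, and seminorms $(p_i)_{i<\kappa}$ defining the topology. Choose a dense rational subspace $D$ of cardinality at most $\kappa$ which contains every $y_n$ and has $D\cap S$ dense in $S$. Consider the group $D$, together with the set $D\cap S$, the sequence $(y_n)$, and the relation $p_i(d)<q$ for $i<\kappa$, $d\in D$ and rational $q$. A copy of this structure is coded by a set $\pi\subset\kappa$.

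Since $Y$ is complete, we may identify it with the canonical completion of this copy. The real scalar multiplication and the seminorms are recovered by continuity, and $S$ is the closure of $D\cap S$. Thus $Y$, $S$, $(p_i)$ and $(y_n)$ are definable in $V[G]$ from $\pi$ and $\kappa$.

By the countable chain condition, $\pi$ has a name $\dot\pi$ involving at most $\kappa$ coordinates. In $V$, fix distinct coordinates $\xi_1,\xi_2,\dots$ which are not involved. Let $G_n$ be the image of $G$ under the automorphism which changes the value at $\xi_n$. Then $G_n$ is generic, $V[G_n]=V[G]$, and $\dot\pi[G_n]=\pi$. Since conditions are finite,

$$\text{each condition in } G \text{ belongs to } G_n \text{ for all large } n. \tag{3.2}$$

Let $\dot\gamma(k)$ name the generic value at $\xi_k$, and let $\gamma:=\dot\gamma[G]$. As $S$ is generating, there are $a,b\in S$ with

$$\sum_k2^{-k}\gamma(k)y_k=a-b.$$

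Choose names $\dot a,\dot b$ for them. Some condition in $G$ forces this equation, together with $a,b\in S$, expressed as a statement about $\kappa,\dot\pi,\dot\gamma,\dot a,\dot b$. Put $a_n:=\dot a[G_n]$ and $b_n:=\dot b[G_n]$. These sequences belong to $V[G]$. Passing from $G$ to $G_n$ changes neither the model nor $\pi$, and changes $\gamma$ only at $n$. So by (3.2) there is $n_0$ such that for $n\ge n_0$,

$$a_n,b_n\in S,\qquad a_n-b_n=a-b\pm2^{-n}y_n.$$

For each $i<\kappa$ there are an integer $m$ and a condition in $G$ forcing $p_i(\dot a)+p_i(\dot b)\le m$. By (3.2) again, $p_i(a_n)+p_i(b_n)\le m$ for all large $n$. Hence $s_n:=a+b+a_n+b_n$, $n\ge n_0$, is a bounded sequence in $S$. Whichever sign occurs above, $2^{-n}y_n\le_Ss_n$. Since $S$ is closed, $u:=\sum_{n\ge n_0}2^{-n}s_n$ satisfies (3.1).

Now translate $H$ as in Theorem 2.2, and let $U$ be a convex zero neighborhood. Then $H(U)$ is convex and absorbing. If it failed to absorb some bounded set, there would be a bounded sequence with $8^{-n}y_n\notin H(U)$ for all $n$. But (3.1) gives $8^{-n}y_n\in2^{-n}u-S\subset H(U)$ for large $n$. So $H(U)\cap-H(U)$ absorbs bounded sets, and is a zero neighborhood because $Y$ is bornological. □

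REMARK. (a) Take $\theta=\aleph_2$ over a model of the continuum hypothesis, and compare Example 3.1. If ZFC is consistent, it does not decide whether the conclusion of Theorem 3.2 holds for all complete bornological spaces of weight $\aleph_1$. We do not claim that (R) is necessary for openness. Nor is [3, Theorem 3.1] superseded in spaces without a $\Sigma$-web.

(b) The linear ancestors of these results are due to Klee, Nachbin, Namioka and Schaefer; see [12]. The closest later results known to us assume a complete metrizable space. Biagini and Frittelli [1] treat monotone convex functionals on Fréchet lattices. Emelyanov and Gorokhova [6] treat operators bounded on order intervals in Fréchet spaces with closed generating cones. Corollary 2.9 is of the type proved by Robinson [13] and Ursescu [14]. For linear maps and webbed $X$ it is De Wilde's theorem [5]. The versions for Souslin and related spaces are surveyed in [4].

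(c) Several ingredients are borrowed. The use of one majorant to prove openness comes from [3], and the use of series in place of closedness from Jameson [7]. The successive approximation in Lemma 2.3 is that of Banach and De Wilde, and for webbed spaces the lemma can be obtained by their method. The observation (2.2), which takes us beyond webs, goes back to Blumberg [2]. Requiring good behavior along only some branches is familiar from Lindelöf $\Sigma$-spaces and from web-compact and web-bounded spaces [9, 11]. Steps (i) and (ii) in Example 3.1 follow the usual proof of the Mackey–Ulam theorem. Changing one coordinate of a generic filter is a standard symmetry argument in forcing.
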